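# NECESSARY AND SUFFICIENT CONDITIONS FOR A LOCAL MINIMUM OF AN ELLIPTIC CONTROL PROBLEM IN ORLICZ AND SOBOLEV TOPOLOGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost $\int_\Omega(|\nabla f|^2+v(x,u,f))\,dx$, where $f$ is a bounded control and $u$ solves a linear elliptic Dirichlet problem with right-hand side $f$. Lahrech and Addou gave sufficient conditions for a local minimum in an Orlicz norm, under growth bounds on $v$. We determine exactly when a $C^1$-local minimum, possibly degenerate, is a local minimum in that norm.

No bound on the growth of $v$ in $f$ is imposed. We assume that $v^\pm$ vary moderately with $(x,u)$, that the integral constraints are regular and of restricted growth, and that the norm controls the state uniformly when the integrands depend on it. The criterion compares the depth of each well of $v$ with the barrier $\int\sqrt{v^+}$ that precedes it. Whenever it fails, we construct admissible controls of lower cost.

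The same method gives a necessary and sufficient form of the Brezis–Nirenberg theorem on $W^{1,2}$ versus $C^1$ local minima. In the plane, for integrands comparable uniformly in $x$, the answer involves an integral test that depends on the position of the barriers.

*AMS Subject Classification:* 49K20, 49K27, 46E30

## 1. Preliminaries

**1.1. Orlicz norms and classical inequalities.** Throughout, $\Omega\subset\mathbf R^n$ is a smooth bounded domain, and $M:\mathbf R\to[0,\infty)$ is even, convex and zero only at $0$. Thus $M$ may be any N-function, or $|t|$. Put $\mu=M^{1/n}$. By convexity,
$$\mu(bt)\le (b/\lambda)^{1/n}\mu(\lambda t)\qquad(0<b\le\lambda).\tag{1.1}$$
The topology of the Luxemburg norm $\|h\|_{(M)}=\inf\{\delta>0:\int_\Omega M(h/\delta)\le1\}$ is denoted by $\tau_M$. We also use the weaker quantity
$$[h]_M=\|h\|_1+\inf\{\delta>0:\ M(\tau/\delta)\,|\{|h|>\tau\}|\le1\ \text{for all }\tau>0\}\le C\|h\|_{(M)}.$$

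Functions in $W^{1,2}_0(\Omega)$ are extended by zero. For such a function $g$ we need the following facts (see [4], [8]).

- *Faber–Krahn:* $\int g^2\le C|\{g\ne0\}|^{2/n}\int|\nabla g|^2$.
- *Coarea:* $\int_{\mathbf R}\int k(y,\tau)\,d|D\chi_{\{g>\tau\}}|(y)\,d\tau=\int k(y,g(y))|\nabla g|\,dy$ for Borel $k\ge0$.
- *Pólya–Szegő, for $n=2$:* the decreasing rearrangement $g^*$ is locally absolutely continuous on $(0,\infty)$, and $4\pi\int_0^\infty m\,(g^*)'(m)^2dm\le\int|\nabla g|^2$.
- *Sobolev and Trudinger:* $\|g\|_{(M)}\le C\|\nabla g\|_2$ for $M=|t|^{2n/(n-2)}$ if $n\ge3$, and for $M=e^{t^2}-1$ if $n=2$.

We also use the relative isoperimetric inequality $|E\cap Q|^{1-1/n}\le C|D\chi_E|(Q)$, for open cubes $Q$ with $0<|E\cap Q|\le|Q|/2$, and Hardy's inequality $\int_0^\infty(\zeta/y)^2dy\le4\int_0^\infty\zeta'^2dy$, for $\zeta(0)=0$.

**1.2. The optimization problem.** Let $A$ be a uniformly elliptic operator of second order with coefficients smooth on $\overline\Omega$. Suppose that the problem $Au=f$, $u|_{\partial\Omega}=0$ is uniquely solvable, and write $u=Rf$. By the Agmon–Douglis–Nirenberg theorem, $R:L^q\to W^{2,q}$ is bounded for $1<q<\infty$. The same holds for the adjoint problem, so by duality
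$$\|Rh\|_1\le C\|h\|_1.\tag{1.2}$$

The controls form a linear space $F\subset W_0^{1,2}\cap L^\infty$ that contains all Lipschitz functions vanishing on $\partial\Omega$. In the setting of [7], where $M(t)\ge t^p$ for large $t$ and $p>n$, one may take $F=W^1_0L^*_M\cap W^{1,2}$. The problem is
$$J_0(f)=\int_\Omega\big(|\nabla f|^2+v(x,Rf,f)\big)dx\to\min,$$
$$J_k(f)\le0\quad(1\le k\le s_1),\qquad J_k(f)=0\quad(s_1<k\le s_1+s_2),$$
where $J_k(f)=\int_\Omega v_k(x,Rf,f)\,dx$ for $k\ge1$. The functions $v_0=v$ and $v_k$, and their first derivatives in $(u,t)$, are continuous on $\overline\Omega\times\mathbf R^2$. A control satisfying the constraints is *admissible*.

Fix an admissible $\hat f$ and put $\hat u=R\hat f$. We call $\hat f$ a *weak local minimum* if $J_0(f)\ge J_0(\hat f)$ for all admissible $f$ with $\|f-\hat f\|_{C^1(\overline\Omega)}$ small. Local minima in other norms are defined in the same way. A local minimum has *quadratic growth* if, in a neighbourhood, $J_0(f)\ge J_0(\hat f)+\alpha\|\nabla(f-\hat f)\|_2^2$ for admissible $f$, with some $\alpha>0$.

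**1.3. Hypotheses.** We assume that there are $a\ge1$ and $\eta>0$ for which the following holds, where
$$P(t)=t^2\mu(at)^2,\qquad U=\{(x,u):x\in\overline\Omega,\ |u-\hat u(x)|\le\eta\}.$$

**(H1)** Either $M(t)\ge t^p$ for large $t$, with some $p>\max(1,n/2)$, or none of the $v_k$, $k\ge0$, depends on $u$. In the second case we replace $R$ by $0$.

**(H2)** If $(x,u),(x',u')\in U$, $|t|\ge a$ and $|x-x'|\le1/\mu(at)$, then
$$v^\pm(x',u',t)\le a\,v^\pm(x,u,t)+P(t).$$

**(H3)** For $k\ge1$, $(x,u)\in U$ and $|t|\ge a$, we have $|v_k(x,u,t)|\le\min(P(t),M(at))$. The derivatives at $\hat f$ of the active constraints are linearly independent on $C_0^\infty(\Omega)$.

Here $v^\pm=\max(\pm v,0)$. Hypothesis (H2) does not restrict the size of $v$. It holds for every $v=v(t)$. After enlarging $a$, it survives multiplication of $v$ by a positive continuous function of $(x,u)$ and addition of a term $O(P(t))$.

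Our criteria are expressed through
$$\hat v(x,t)=v(x,\hat u(x),t),\qquad S(x,t)=\Big|\int_0^t\sqrt{\hat v^+(x,\tau)}\,d\tau\Big|.$$
The number $\hat v^-(x,t)$ is the depth of the well at level $t$, and $S(x,t)$ measures the barrier that a control must cross to reach it.

**1.4. Earlier work.** Lahrech and Addou [7] bound $v$ and its first two derivatives by $a(M(u)+M(f))+b(x)$. They show that the remainder in the second-order Taylor formula is then $o(\|h\|^2_{W^1L^*_M})$ as $h\to0$ in $\tau_M$. Sukhinin's theory of Taylor mappings [11] gives a $\tau_M$-local minimum if the second variation is coercive in the norm of $W^1L_M^*$. They allow $b\in L^1$, and gradient terms in the inequality constraints; we do not treat these two features.

Taheri [12] obtains $L^r$-local minima from a positive second variation under power growth conditions. For integrands $v(x,t)$, Brezis and Nirenberg [2] prove that $C^1$-local minima are $W^{1,2}$-local minima if $|v_t|\le C(1+|t|^{(n+2)/(n-2)})$. Giacomoni, Prashanth and Sreenadh [6] prove a version for critical exponential growth. These are sufficient conditions on the size of the integrand. Remark 2.1 shows that such conditions are not necessary.

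Several ideas below are classical. The balance between a bulk gain and a surface cost comes from nucleation theory [5]. Ball and James [1] use the cost of transition layers to obtain $L^1$-local minima in elasticity. The coarea estimate and the transition profile adapt the Modica–Mortola argument [9]. The dyadic truncation is Maz'ya's [8], the logarithmic variable in the plane is Moser's [10], and exact penalization is standard [3].

**1.5. Lemmas.** Hypotheses (H1)–(H3) are in force. Let $J$ be the vector of active constraints. Choose $\phi_\xi\in C_0^\infty(\Omega)$, linear in $\xi$, with $J'(\hat f)\phi_\xi=\xi$. Put
$$V=\sum_{1\le k\le s_1}J_k^++\sum_{k>s_1}|J_k|,\qquad K=a+2\|\hat f\|_\infty+2.$$

LEMMA 1.1. *Let $\hat f$ be a weak local minimum, and let $\varepsilon_0>0$ be small enough.*

(a) *Let $\|w-\hat f\|_\infty\le\varepsilon_0$, and let $\Theta$ be continuous on $\{|\xi|\le\varepsilon_0\}$ with $|\Theta|\le d\le\varepsilon_0/2$. Then $J(w+\phi_\xi)+\Theta(\xi)=J(w)$ for some $|\xi|\le2d$.*

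(b) *$\Delta\hat f\in L^\infty$, and hence $\hat f\in C^1(\overline\Omega)$.*

(c) *There is $\Lambda_0>0$ such that, for each $w\in F$ close to $\hat f$ in $C^1$, some $w'=w+\phi_\xi$ with $|\xi|\le2V(w)$ is admissible and satisfies*
$$J_0(w')+|\xi|\le\Phi(w):=J_0(w)+\Lambda_0V(w).$$

*Proof.* (a) The derivative of $\xi\mapsto J(w+\phi_\xi)$ is within $1/2$ of the identity. So $\xi\mapsto\xi-J(w+\phi_\xi)+J(w)-\Theta(\xi)$ maps the ball of radius $2d$ into itself, and Brouwer's theorem applies.

(b) Impose the active constraints as equalities. The Lagrange multiplier rule and (1.2) give $|\int\nabla\hat f\cdot\nabla h|\le C\|h\|_1$ for $h\in C_0^\infty(\Omega)$.

(c) Apply (a) to the constant vector $\Theta$ with entries $J_k(w)^+$ for the inequalities and $J_k(w)$ for the equalities. The inactive constraints remain strict, and $J_0(w')\le J_0(w)+C|\xi|$. ■

LEMMA 1.2. *Let $2\|\Delta\hat f\|_\infty\le\Lambda<\infty$. For $g\in W_0^{1,2}$, let $w$ minimize $\|\nabla w\|_2^2+\Lambda\|w-g\|_1$ on $W^{1,2}_0$. Then*
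$$\|\nabla g\|_2^2\ge\|\nabla w\|_2^2+\Lambda\|w-g\|_1+\|\nabla(g-w)\|_2^2,\tag{1.3}$$
*and $w\to\hat f$ in $C^1(\overline\Omega)$ as $g\to\hat f$ in $L^1$.*

*Proof.* Strong convexity gives (1.3). Minimality gives $|2\int\nabla w\cdot\nabla h|\le\Lambda\|h\|_1$ for all test functions $h$. So $|\Delta w|\le\Lambda/2$, and $w$ stays in a compact subset of $C^1(\overline\Omega)$. Comparison with $\hat f$ identifies the limit:
$$\begin{aligned}\|\nabla(w-\hat f)\|_2^2&=\|\nabla w\|_2^2-\|\nabla\hat f\|_2^2+2\int(w-\hat f)\Delta\hat f\\&\le\Lambda\big(\|\hat f-g\|_1-\|w-g\|_1+\|w-\hat f\|_1\big)\le2\Lambda\|g-\hat f\|_1.\qquad■\end{aligned}$$

In the next two lemmas, $f$ runs through a sequence in $F$ with $[f-\hat f]_M\to0$, and all assertions concern its sufficiently late terms. Put
$$u=Rf,\quad H=\{|f|>2K\},\quad G=\int_{\{|f|>K\}}|\nabla f|^2,\quad \mathcal E=G+\int_Hv^+(x,u,f).$$
In the first case of (H1), $f\to\hat f$ in $L^q$ for all $q<p$, so $u\to\hat u$ uniformly. Thus $(x,u(x))\in U$ in both cases.

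Choose $\delta\to0$ with $\delta>[f-\hat f]_M$, and put $\lambda=1/(2\delta)\to\infty$. Since $|f|\le2|f-\hat f|$ where $|f|>K$,
$$|\{|f|>\tau\}|\le1/M(\lambda\tau)\qquad(\tau\ge K).\tag{1.4}$$
For $|t|>2K$ put $S_K(x,t)=S(x,t)-S(x,2K\operatorname{sgn}t)$. Then $S\le S_K+C$.

LEMMA 1.3. (a) *For each fixed $b>0$, $\int_Hf^2\mu(bf)^2\le o(1)\,G$. In particular, $|H|\le o(1)\,G$.*

(b) *Let $\psi\ge0$ satisfy $\int_E\psi\le N|E|^{1-1/n}$ for all $E\subset H$ of positive measure. Then*
$$\int_H\psi\,S_K(x,f)\,dx\le CN\sqrt{G\mathcal E}.$$

*Proof.* (a) Let $\tau_i=2^iK$ and $g_i=\min((|f|-\tau_i)^+,\tau_i)$, for $i\ge0$. On $\{\tau_{i+1}<|f|\le\tau_{i+2}\}$ we have $f^2\mu(bf)^2\le16g_i^2\mu(4b\tau_i)^2$. By the Faber–Krahn inequality, (1.4) and (1.1), the integral over this set is at most
$$C\,\frac{\mu(4b\tau_i)^2}{\mu(\lambda\tau_i)^2}\int|\nabla g_i|^2\le C(4b/\lambda)^{2/n}\int|\nabla g_i|^2.$$
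Now sum over $i$, using $\sum_i\int|\nabla g_i|^2=G$.

(b) We treat $\{f>2K\}$; the other part is symmetric. With $E_\tau=\{f>\tau\}$, the integral equals
$$\int_{2K}^\infty\int_{E_\tau}\psi(x)\sqrt{\hat v^+(x,\tau)}\,dx\,d\tau.$$
For fixed $\tau$, tile $\mathbf R^n$, up to a null set, by open cubes $Q$ of diameter $1/\mu(a\tau)$. By (1.4) and (1.1), $|E_\tau|\le|Q|/2$ as soon as $\lambda\ge2an^{n/2}$. The relative isoperimetric inequality therefore gives
$$\int_{E_\tau\cap Q}\psi\le CN\,|D\chi_{E_\tau}|(Q).$$
For $x,y\in Q\cap\overline\Omega$, (H2) gives $\hat v^+(x,\tau)\le av^+(y,u(y),\tau)+P(\tau)$. Summing over the cubes, we obtain
$$\int_{E_\tau}\psi\sqrt{\hat v^+(x,\tau)}\,dx\le CN\int\sqrt{av^+(y,u(y),\tau)+P(\tau)}\;d|D\chi_{E_\tau}|(y).$$
By the coarea formula, the integral in $\tau$ is at most $CN\int_H\sqrt{av^+(y,u,f)+P(f)}\,|\nabla f|$. The Cauchy–Schwarz inequality and (a) finish the proof. ■

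LEMMA 1.4. *Let $\hat f$ be a weak local minimum. Suppose that the controls $f$ are admissible and that*
$$\int_H\hat v^-(x,f)\,dx\le o(1)\,\mathcal E.\tag{1.5}$$
*Then there are admissible $w'\to\hat f$ in $C^1(\overline\Omega)$ with*
$$J_0(f)\ge J_0(w')+\tfrac14\|\nabla(f-w')\|_2^2.\tag{1.6}$$

*Proof.* By (1.5), (H2), (H3) and Lemma 1.3(a), $\int_H(v^-+\Lambda_0\sum_{k\ge1}|v_k|)\le\mathcal E/2$, the integrands being evaluated at $(x,u,f)$. Hence
$$\int_H\Big(v-\Lambda_0\sum_{k\ge1}|v_k|\Big)\ge-G/2.$$

Put $\Psi(f)=\Phi(f)-\|\nabla f\|_2^2$, and let $\|w\|_\infty\le K$. For every $k\ge0$ we have
$$|v_k(x,Rf,f)-v_k(x,Rw,w)|\le C(|f-w|+|R(f-w)|)\quad\text{outside }H,$$
and $|v_k(x,Rw,w)|\le C\le C|f-w|$ on $H$. By (1.2), there is a fixed $L$ with
$$\Psi(f)\ge\Psi(w)-L\|f-w\|_1-G/2.\tag{1.7}$$

Let $Tf$ be the truncation of $f$ at $\pm K$, and let $g=(f+Tf)/2$. Then $|g-\hat f|\le|f-\hat f|$, $|f-w|\le2|g-w|$, and
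$$\|\nabla f\|_2^2-G/2=\|\nabla g\|_2^2+\|\nabla(f-g)\|_2^2.$$
Take $w$ from Lemma 1.2 with $\Lambda=2L+2\|\Delta\hat f\|_\infty$. Then $w\to\hat f$ in $C^1$, so eventually $\|w\|_\infty\le K$. From (1.7) and (1.3),
$$J_0(f)=\Phi(f)\ge\Phi(w)+\|\nabla(g-w)\|_2^2+\|\nabla(f-g)\|_2^2\ge\Phi(w)+\tfrac12\|\nabla(f-w)\|_2^2.$$
Lemma 1.1(c) now gives (1.6), since $\|\nabla\phi_\xi\|_2^2\le|\xi|$ for small $\xi$. ■

Inequality (1.6) transfers minimality, strictness and quadratic growth from a $C^1$-neighbourhood to the controls $f$.

The last two lemmas construct controls of lower cost. All their data depend on an index $j\to\infty$, which we mostly suppress. They are stated for $t\to+\infty$. The substitution $(u,f)\mapsto(-u,-f)$ covers $t\to-\infty$.

LEMMA 1.5. *Let $\hat f$ be a weak local minimum. Let $t\to+\infty$, let $B\subset\Omega$ be open balls with $|B|M(at)\to0$, and let $x_j\in\overline B$. Let $z:\mathbf R^n\to[-K,t]$ be Lipschitz and equal to $-K$ outside $B$. Put $Z=\{z=t\}$ and $D=\hat v^-(x_j,t)$. Suppose that $|Z|D>0$ and*
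$$\Gamma:=\int_{\{z>-K\}}\big(|\nabla z|^2+\hat v^+(x_j,z)\big)dx=o(|Z|D).$$
*Then, for large $j$, there are admissible $f$ with $J_0(f)<J_0(\hat f)$ and*
$$|f-\hat f|\le2t\chi_B+o(1)\ \text{ uniformly},\qquad\|\nabla(f-\hat f)\|_2^2\le C\Gamma+o(1).\tag{1.8}$$

*Proof.* For $|\xi|\le\varepsilon_0$ put $w=\hat f+\phi_\xi$, $f=\max(w,z)$ and $\omega=\{z>w\}$. Take $\varepsilon_0$ so small that $|w|\le K-1$ and $|Rw-\hat u|\le\eta/2$. Then $f\in F$, $Z\subset\omega\subset B$ and $0\le f-w\le2t\chi_B$. By (H1), $R(f-w)\to0$ uniformly, so $(x,Rf(x))\in U$. Also $\operatorname{diam}B\le1/\mu(at)$ for large $j$.

On $\omega$ we have $z+K\ge1$. The Faber–Krahn inequality gives
$$\int_\omega\big(1+|f-w|+P(z)\big)\le C\mu(at)^2\int_B(z+K)^2\le C\Gamma.\tag{1.9}$$
In particular $|Z|P(t)\le C\Gamma$, so $P(t)=o(D)$. By (H2), and by continuity where $|z|<a$,
$$v(x,Rf,t)\le-\frac D{2a}\ \text{ on }Z,\qquad v^+(x,Rf,z)\le a\hat v^+(x_j,z)+P(z)+C\ \text{ on }\omega.$$
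Outside $\omega$ we have $f=w$, and each integrand changes by at most $C|R(f-w)|$. Using (1.2), (1.9) and (H3), we obtain, uniformly in $\xi$,
$$J_0(f)\le J_0(w)+C\Gamma-\frac{|Z|D}{2a},\qquad \sum_{k\ge1}|J_k(f)-J_k(w)|\le d:=C\min\big(\Gamma,|B|M(at)\big).$$

Note that $d\to0$. Apply Lemma 1.1(a) at $\hat f$, with $\Theta(\xi)=J(f)-J(w)$. It gives $\xi$ with $|\xi|\le2d$ and $J(f)=0$. The inactive constraints remain strict, so $f$ is admissible. Finally, $J_0(w)\le J_0(\hat f)+C|\xi|\le J_0(\hat f)+C\Gamma$, whence $J_0(f)<J_0(\hat f)$. The bounds (1.8) follow from the definition of $f$. ■

LEMMA 1.6. *Let $t\to+\infty$, $x_j\in\overline\Omega$, $D=\hat v^-(x_j,t)$ and $r>0$ satisfy*
$$r^nM(at)\to0,\qquad t^2/r^2+S(x_j,t)/r=o(D).$$
*Then there are $B$ and $z$ as in Lemma 1.5, with $B$ of radius $3r$ and $Z$ a ball of radius $r$.*

*Proof.* Since $r\to0$ and $\Omega$ is smooth, some ball $B\subset\Omega$ of radius $3r$ has $x_j$ in its closure. Put $\gamma(\tau)=\sqrt{\hat v^+(x_j,\tau)}+t/r$. Let $z$ be radial about the centre of $B$. It equals $t$ up to radius $r$, equals $\tau\in[-K,t]$ at radius
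$$r+\int_\tau^t\frac{d\tau'}{\gamma(\tau')}\le3r,$$
and equals $-K$ farther out. In the layer $|\nabla z|=\gamma(z)$, and on $Z$ we have $\hat v^+(x_j,z)=0$. Hence
$$\Gamma\le Cr^{n-1}\int_{-K}^t\gamma\,d\tau\le Cr^{n-1}\big(S(x_j,t)+t^2/r\big)=o(r^nD).\qquad■$$

## 2. Necessary and sufficient conditions for a local minimum

THEOREM 2.1. *Assume* (H1)–(H3). *The following are equivalent.*

(i) *$\hat f$ is a $\tau_M$-local minimum.*

(ii) *$\hat f$ is a weak local minimum, and there is $b\ge1$ such that*
$$\hat v^-(x,t)\le t^2M(bt)^{2/n}+M(bt)^{1/n}S(x,t)\qquad(x\in\overline\Omega,\ |t|\ge b).\tag{2.1}$$

*If $n\ge2$, they are also equivalent to*

(iii) *$J_0(f)\ge J_0(\hat f)$ for all admissible $f$ with $[f-\hat f]_M$ small.*

*Under* (2.1), *strictness and quadratic growth pass from the weak minimum to* (i), *and to* (iii) *when $n\ge2$.*

*Proof.* Assume (ii). Suppose first that $n\ge2$, and take admissible $f$ with $[f-\hat f]_M\to0$. By (1.4), $|\{x\in H:\mu(\lambda f)>s\}|\le s^{-n}$ for all $s>0$. So, for $E\subset H$,
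$$\int_E\mu(bf)\le(b/\lambda)^{1/n}\int_0^\infty\min(|E|,s^{-n})\,ds\le2(b/\lambda)^{1/n}|E|^{1-1/n}.$$
If $n=1$, take admissible $f\to\hat f$ in $\tau_M$, and choose $\delta>\|f-\hat f\|_{(M)}$ as well. Then $\int_HM(\lambda f)\le1$, and the same final bound holds.

Thus Lemma 1.3(b) applies to $\psi=\mu(bf)$ with $N\to0$. By (2.1), and by continuity for $|t|\le b$,
$$\hat v^-(x,f)\le Cf^2\mu(bf)^2+\mu(bf)S_K(x,f)\quad\text{on }H.$$
Lemma 1.3 gives (1.5). Lemma 1.4 then gives (i), (iii) for $n\ge2$, and the last assertion.

Clearly (iii) implies (i), and (i) implies weak minimality. It remains to show that (i) fails at a weak local minimum that violates (2.1) for every $b$.

Taking $b=j^2$, we find $x_j$ and $t$, with $|t|\ge j^2$, such that
$$D=\hat v^-(x_j,t)>t^2\mu(j^2t)^2+\mu(j^2t)S(x_j,t).$$
We may assume $t>0$. Put $r=1/\mu(jt)$. By (1.1),
$$t^2/r^2+S(x_j,t)/r\le j^{-1/n}D,\qquad r^nM(ct)\le c/j\quad(0<c\le j).$$
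Lemmas 1.6 and 1.5 give admissible $f$ with $J_0(f)<J_0(\hat f)$. The second inequality shows that $\|t\chi_B\|_{(M)}\to0$. By (1.8), $f\to\hat f$ in $\tau_M$. ■

The first part of the next corollary marks the limit of the second-order tests in [7], within the class (H1)–(H3).

COROLLARY 2.1. *Assume* (H1)–(H3).

(a) *Let $s_1=0$, and let the $v_k$ have continuous second derivatives in $(u,t)$. Suppose that $\mathcal L=J_0+\langle y^*,J\rangle$ satisfies $\mathcal L'(\hat f)=0$, and $\mathcal L''(\hat f)(h,h)\ge\alpha\|\nabla h\|_2^2$ on $\ker J'(\hat f)$ with $\alpha>0$. If* (2.1) *holds for some $b$, then $\hat f$ is a strict $\tau_M$-local minimum. Otherwise it is not a $\tau_M$-local minimum.*

(b) *Let $n\ge2$, and let $X$ be a rearrangement-invariant Banach function space with $\|\chi_E\|_X\asymp\|\chi_E\|_{(M)}$. Then $\hat f$ is a local minimum in $X$ if and only if it is a $\tau_M$-local minimum.*

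*Proof.* (a) Let $\hat f+h$ be admissible, with $h\to0$ in $C^1$. Then $\xi=J'(\hat f)h=o(\|h\|_2)$, and $h-\phi_\xi\in\ker J'(\hat f)$. Hence
$$J_0(\hat f+h)-J_0(\hat f)=\tfrac12\mathcal L''(\hat f)(h,h)+o(\|h\|_2^2)\ge\tfrac\alpha4\|\nabla h\|_2^2,$$
and Theorem 2.1 applies.

(b) We have $[h]_M\le C\|h\|_X$, so (iii) gives minimality in $X$. Conversely, the controls constructed when (2.1) fails converge to $\hat f$ in $X$, by (1.8). ■

We turn to the norm of $W^{1,2}$. In the next theorem, (H1) means that $n\le5$ or that the integrands do not depend on $u$.

THEOREM 2.2. *Let $n\ge3$, and assume* (H1)–(H3) *with $M(t)=|t|^{2n/(n-2)}$. Then $\hat f$ is a $W^{1,2}$-local minimum if and only if it is a weak local minimum and, for some $b\ge1$,*
$$\hat v^-(x,t)\le b\Big(|t|^{\frac{2n}{n-2}}+S(x,t)^{\frac n{n-1}}\Big)\qquad(x\in\overline\Omega,\ |t|\ge b).\tag{2.2}$$

*Proof.* Weak minimality is necessary, so assume it. Let admissible $f$ tend to $\hat f$ in $W^{1,2}$. Then $[f-\hat f]_M\to0$ and $G\to0$. Lemma 1.3(b) applies to every nonnegative $\psi\in L^n$, with $N=\|\psi\|_n$. By duality, and since $G\le\mathcal E$,
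$$\int_HS_K(x,f)^{\frac n{n-1}}\le C(G\mathcal E)^{\frac n{2n-2}}\le CG^{\frac1{n-1}}\mathcal E.\tag{2.3}$$
Moreover, $t^2\mu(t)^2=|t|^{2n/(n-2)}$. So (2.2), (2.3) and Lemma 1.3(a) give (1.5), and Lemma 1.4 proves sufficiency.

If (2.2) fails for every $b$, we may assume that there are $x_j$ and $t\to+\infty$ with
$$\varepsilon:=\Big(t^{\frac{2n}{n-2}}+S(x_j,t)^{\frac n{n-1}}\Big)\Big/D\to0,\qquad D=\hat v^-(x_j,t).$$
Define $r$ by $r^nD=\varepsilon^{1/4}$. Then
$$\frac{t^2}{r^2D}\le\varepsilon^{(n-5/2)/n},\qquad\frac{S(x_j,t)}{rD}\le\varepsilon^{(n-5/4)/n},\qquad r^nM(at)\le C\varepsilon^{5/4}.$$
Lemmas 1.6 and 1.5 give admissible controls of lower cost. Since $\Gamma=o(r^nD)\to0$, they converge to $\hat f$ in $W^{1,2}$. ■

THEOREM 2.3. *Let $n=2$. Assume* (H1)–(H3) *with $M(t)=e^{t^2}-1$, and suppose that* (H2) *holds without the restriction on $|x-x'|$. Fix $x_0\in\Omega$, write $\hat v(t)=\hat v(x_0,t)$ and $S(t)=S(x_0,t)$, and put*
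$$I(t)=\int_0^t\frac{(t-\tau)\,d\tau}{\log\Big(e+\dfrac{\sqrt{\hat v^-(t)}}{1+S(\tau)}\Big)}.$$
*Then $\hat f$ is a $W^{1,2}$-local minimum if and only if it is a weak local minimum and there is $c>0$ such that, for each $t$ of sufficiently large modulus,*
$$S(t)^2\ge c\,\hat v^-(t)\qquad\text{or}\qquad I(t)\ge c.\tag{2.4}$$

*Proof.* Again assume weak minimality. By symmetry we consider only positive levels. Put $\Sigma(\tau)=1+S(\tau^+)$. For a given $t>0$, put
$$D=\hat v^-(t),\qquad Y(\zeta)=\log\big(e+\sqrt D/\Sigma(t-\zeta)\big)\quad(\zeta\ge0).$$
The function $Y$ is nondecreasing, so
$$I(t)=\int_0^t\frac{\zeta\,d\zeta}{Y(\zeta)}\le4\int_0^{t/2}\frac{\zeta\,d\zeta}{Y(\zeta)}.$$

*Sufficiency.* Let admissible $f$ tend to $\hat f$ in $W^{1,2}$. Then $[f-\hat f]_M\to0$ and $G\to0$. As (H2) is unrestricted, the proofs of Lemma 1.3(b) and (2.3) apply with $x_0$ in place of $x$. Thus
$$\int_{\{f>2K\}}\Sigma(f)^2\le C|H|+CG\mathcal E\le o(1)\,\mathcal E.\tag{2.5}$$

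Choose $K_1\ge4K$ so that (2.4) holds for $t>K_1$, and put $\theta=K+((f-K)^+)^*$. We claim that, whenever $t=\theta(m)>K_1$, there is $m'\ge m$ with
$$\theta(m')\ge t/2,\qquad \hat v^-(t)\le C\,\Sigma(\theta(m'))^2\sqrt{m'/m}.\tag{2.6}$$

If the first alternative in (2.4) holds, take $m'=m$. Otherwise put $\zeta(y)=t-\theta(me^y)$, and let $y_1$ be the first point at which $\zeta=t/2$. By Pólya–Szegő, $\int_0^\infty\zeta'^2dy\le G/(4\pi)$. If $y\le4Y(\zeta(y))$ held throughout $(0,y_1)$, Hardy's inequality would give
$$c\le I(t)\le16\int_0^{y_1}\frac{\zeta\zeta'}y\,dy\le32\int_0^\infty\zeta'^2dy\le3G.$$
This is false once $G<c/3$. So $y>4Y(\zeta(y))$ for some $y\in(0,y_1)$, and $m'=me^y$ satisfies (2.6).

Let $\kappa(l)=\Sigma(\theta(l))^2$ if $\theta(l)>2K$, and $\kappa(l)=0$ otherwise. This function is nonincreasing. Hence $\sqrt{m'}\,\kappa(m')\le2\int_{m/2}^\infty\kappa(l)l^{-1/2}dl$ for $m'\ge m$. By (2.6), equimeasurability and Fubini's theorem,
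$$\int_{\{f>K_1\}}\hat v^-(f)\le C\int_0^\infty\frac1{\sqrt m}\int_{m/2}^\infty\frac{\kappa(l)}{\sqrt l}\,dl\,dm\le C\int_0^\infty\kappa=C\int_{\{f>2K\}}\Sigma(f)^2.$$
The set $\{2K<f\le K_1\}$ contributes at most $C|H|$. Also $\hat v^-(x,f)\le a\hat v^-(f)+P(f)$ on $H$. So (2.5) and Lemma 1.3(a) give (1.5), and Lemma 1.4 applies.

*Necessity.* If (2.4) fails for every $c$, there is a sequence $t\to+\infty$ with $S(t)^2/D\to0$ and $I(t)\to0$. Since $I(t)\ge t^2/(2\log(e+\sqrt D))$, we have $t^{-2}\log D\to\infty$. Put $r=D^{-1/2}$. Then
$$r\Sigma(t)\to0,\qquad rM(at)\to0.$$

For $0\le\zeta\le t+K\le2t$ define
$$\beta(\zeta)=8\int_{\zeta/4}^t\frac{d\zeta'}{Y(\zeta')},\qquad\sigma(\zeta)=\sqrt{\hat v^+(t-\zeta)},\qquad\bar s(\zeta)=\sqrt{\frac{2r}{\Sigma(t-\zeta)}}.$$
By Fubini's theorem, $\int\beta\le32I(t)$. On $[0,\zeta]$ we have $\beta\ge8\int_{\zeta/4}^{\zeta/2}1/Y\ge2\zeta/Y(\zeta)$. Therefore
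$$y(\zeta):=\int_0^\zeta\frac{d\zeta'}{\beta+\sigma\bar s}\le\frac{Y(\zeta)}2.$$
Put $s(\zeta)=re^{y(\zeta)}$. Once $er\Sigma(t)\le1$, we get
$$s(\zeta)^2\le er^2+\frac r{\Sigma(t-\zeta)}\le\bar s(\zeta)^2\le2r.$$

Let $z$ be radial about $x_0$. It equals $t$ up to radius $r$, equals $t-\zeta$ at radius $s(\zeta)$, and equals $-K$ beyond radius $s(t+K)$. Let $B=B(x_0,\sqrt{2r})$. Then $|B|M(at)\to0$ and $|Z|D=\pi$, whereas
$$\Gamma=2\pi\int_0^{t+K}\Big(\frac1{y'}+\sigma^2s^2y'\Big)d\zeta\le2\pi\int_0^{t+K}(\beta+2\sigma\bar s)\,d\zeta\le C\Big(I(t)+\sqrt{r\Sigma(t)}\Big)\to0.$$
Here we used that $\Sigma'=\sqrt{\hat v^+}$ on $(0,t)$, and that $\hat v$ is bounded on $[-K,0]$. Lemma 1.5, with $x_j=x_0$, gives admissible controls of lower cost that converge to $\hat f$ in $W^{1,2}$. ■

We end with four examples. In each of them there are no constraints, $v$ does not depend on $u$, and $v=o(t^2)$ as $t\to0$. Thus $\hat f=0$ is a weak local minimum with quadratic growth. A *barrier of size $\sigma$* is a smooth nonnegative bump with $\int\sqrt v=\sigma$.

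REMARK 2.1. *Growth conditions are not necessary.* Let
$$v(t)=|t|^\alpha\sin^2t-|t|^q,\qquad\alpha>q>2.$$
Then $S(t)\asymp|t|^{1+\alpha/2}$ at infinity, and $v^-\le|t|^q$ with equality on $\pi\mathbf Z$. By Theorem 2.1, $0$ is a local minimum in $L^p$, $1\le p<\infty$, if and only if
$$q\le\max\Big(2+\frac{2p}n,\ 1+\frac\alpha2+\frac pn\Big).$$
For $n\ge3$, it is a $W^{1,2}$-local minimum if and only if $q\le\max\big(\frac{2n}{n-2},\frac n{n-1}(1+\frac\alpha2)\big)$. If $\alpha\ge2q$, it is a strict local minimum even in $L^1$, however large $q$ is.

These minima need not have the Taylor property proved in [7]. Fix $p>n$ and take $\alpha>2+6p$. Let $h=t\varphi((x-x_0)/r)$, where $\varphi$ is a standard cut-off function, $\sin^2t=1$ and $r^n=t^{-2p}$. As $t\to\infty$,
$$\|h\|_p\to0,\qquad\|h\|_{W^{1,p}}\le Ct^{1+2p},\qquad\int v(h)\ge ct^{\alpha-2p}.$$
So the Taylor remainder $\int v(h)$ is not even $O(\|h\|^2_{W^{1,p}})$.

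REMARK 2.2. *In the plane, the position of a barrier matters.* For $j\ge2$ let $t_j=4^j$, $D_j=\exp(2t_j^3)$ and $0\le d_j\le t_j/2$. Let $v$ consist of smooth nonpositive wells of depth $D_j$ in $(t_j,t_j+1)$, and of barriers of size $\sqrt{D_j}/j$ in $(t_j-d_j-1,t_j-d_j)$.

Throughout the $j$-th well, $I(t)\ge d_j^2/(2\log(e+j))$. At its bottom,
$$S(t)^2/D_j\to0,\qquad I(t)\le C(d_j+2)^2/\log j+C/t_j.$$
By Theorem 2.3, $0$ is a $W^{1,2}$-local minimum if and only if
$$\liminf_{j\to\infty}d_j/\sqrt{\log j}>0.$$
The values of $v^-$ and $S$ in the wells do not depend on the $d_j$. Hence no pointwise bound on $v^-(t)$ in terms of $t$ and $S(t)$, such as (2.2), can replace (2.4).

REMARK 2.3. *Statement* (iii) *of Theorem 2.1 needs $n\ge2$.* Let $\Omega=(-1,1)$, $M=t^2$, $t_1=4$, $t_{j+1}=t_j^3$ and $\sigma_j=t_j^8$. Choose a smooth $v$ as follows:

- it has a barrier of size $\sigma_j$ in $(t_j-2,t_j-1)$;
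- $-\sigma_jt^2\le v\le0$ on $[t_j-1,t_j^2+1]$, and $v=-\sigma_jt^2$ on $[t_j,t_j^2]$;
- $v=0$ elsewhere.

Then $v^-\le t^2S$, so $0$ is an $L^2$-local minimum.

Fix a small $\delta>0$, and put $f=\min(t_j^2,\delta|x|^{-1/2})$ for $|x|\le\delta^2/t_j^2$. Outside this interval let $f$ descend to $0$ with $|f'|=\sqrt{v^+(f)}+t_j^3/\delta^2$. Each of the two layers has width at most $\delta^2/t_j^2$, so $[f]_M\le C\delta$. The layers and the gradient term cost at most $C\sigma_j/\delta^2$. Therefore
$$J_0(f)\le\sigma_j\big(C\delta^{-2}-4\delta^2\log t_j\big)<0$$
for large $j$, and (iii) fails.

REMARK 2.4. *The exponent $1/n$ in the distance $M(at)^{-1/n}$ of* (H2) *cannot be increased.* Let $n\ge3$, $0\in\Omega$, $M=|t|^p$, $\gamma>p/n$ and
$$v(x,t)=-\frac{c\,|t|^{2+2\gamma}}{1+|t|^{2\gamma}|x|^2},\qquad0<c<\frac{(n-2)^2}4.$$
The inequality in (H2) holds for $|x-x'|\le|t|^{-\gamma}$. Since $v\ge-ct^2/|x|^2$, Hardy's inequality $\int|\nabla f|^2\ge\frac{(n-2)^2}4\int f^2/|x|^2$ shows that $0$ is a global minimum. Yet (2.1) fails at $x=0$.
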